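# From Genuine to Effective Low Rank in the $\ell_1$ Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recovery of low-rank matrices from binary measurements can be based on a restricted isometry property involving the $\ell_1$-norm. This property comes in two versions, one for genuinely low-rank matrices and one for effectively low-rank matrices. This article determines how much of the second version follows from the first. If a measurement map has distortion $\delta$ on matrices of rank at most $s$, then its worst possible distortion on matrices of effective rank at most $r\in[2,2s]$ is shown to be, up to absolute constants,
$$\delta+\frac rs\left(\frac1{\ln(e+r/(s\delta))}+\frac1{s^2}\right).$$
Doubling the order turns the distortion $\delta$ into $1/\ln(e/\delta)+1/s^2$ in the worst case, and the corresponding bound for sparse vectors is false. As a consequence, the genuine property alone lets semidefinite programming recover effectively low-rank matrices from binary measurements, but no procedure can then guarantee an error polynomial in $\delta$.

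*Key words and phrases:* low-rank recovery, one-bit compressive sensing, restricted isometry property, effective rank, analytic continuation.

*AMS classification:* 94A12, 46B07, 60B20.

## 1 Introduction

This paper compares two properties of a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$, written as $(\mathcal AZ)_i=\langle A_i,Z\rangle$ with the Frobenius inner product. The map satisfies the modified rank restricted isometry property $\mathrm{MRRIP}(s,\delta)$ if
$$(1-\delta)\|Z\|_F\le\|\mathcal AZ\|_1\le(1+\delta)\|Z\|_F\qquad\text{whenever }\operatorname{rank}(Z)\le s.\tag{1}$$
It satisfies $\mathrm{MRRIP}^{\rm eff}(r,\delta)$ if the same inequalities hold whenever $Z$ has effective rank at most $r$, meaning that $\|Z\|_*\le\sqrt r\,\|Z\|_F$.

Foucart and Lynch [6] built a deterministic theory of recovery from $y=\operatorname{sgn}(\mathcal AX)$ on these two properties. (Our normalization of the effective rank is the one used in their proofs.) They assume the first property for hard singular value thresholding and the second for semidefinite programming, and they verify each one separately for Gaussian maps. Is the second assumption a consequence of the first?

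To make the question quantitative, let $\varepsilon(r,s,\delta)$ be the supremum of $|\|\mathcal AX\|_1-1|$ over all $m$, all maps satisfying $\mathrm{MRRIP}(s,\delta)$, and all $X$ of effective rank at most $r$ with $\|X\|_F=1$. We prove that, for $2\le r\le2s\le n$ and $\delta\in(0,1)$,
$$\varepsilon(r,s,\delta)\asymp\delta+\frac rs\left(\frac1L+\frac1{s^2}\right),\qquad L:=\ln\left(e+\frac r{s\delta}\right).\tag{2}$$
The estimate and its proof have several consequences:

- to deduce $\mathrm{MRRIP}^{\rm eff}(r,C\delta)$, it is enough to have $\mathrm{MRRIP}(s,\delta)$ with $s\ge r/\delta$;
- the constant of order $2s$ is at most $C(1/\ln(e/\delta)+1/s^2)$ when the constant of order $s$ is $\delta$, and this is sharp;
- the term $1/s^2$ is specific to matrices, since for sparse vectors the loss can be as large as $c/(s\ln(2s))$ however small $\delta$ is;
- semidefinite programming retains a guarantee under the genuine property, but the error $C\sqrt\delta$ of [6, Theorem 4] is then out of reach of every procedure.

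For the standard $\ell_2$ property, the question is easy. The deviation $\|\mathcal AZ\|_2^2-\|Z\|_F^2$ is a quadratic form, so polarization allows one to double an order $s\ge2$, or to pass to effective rank $s$, at the cost of a constant factor. Transfer principles of this kind for vectors appear in [7, 8, 12]. Polarization is not available for the $\ell_1$ property, whose uses are reviewed in [5]. For Gaussian maps, the effective version is proved directly [6, 10, 13]. For general maps, the best bound we know of is $\varepsilon\lesssim\delta+\sqrt{r/s}$, given by the sort-and-split technique as in [6, Lemma 5]. It is never small when $s\asymp r$.

Some ingredients of our argument are borrowed. Lemma 2 starts from Maurey's empirical method [9], and Lemma 4 uses a factor taken from Butterworth's filter [2]. The logarithm in (2) has the same origin as the logarithmic rates of Gaussian deconvolution [3]. The limit $\delta\to0$ can be viewed as a matrix relative of the fact that bounded independence fools halfspaces [4].

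The upper bound in (2) is proved in Section 2 and the lower bound in Section 3. Section 4 returns to binary measurements.

We first fix some conventions. The constants $c,C>0$, as well as those hidden in $\lesssim$ and $\asymp$, are absolute, and $\|\cdot\|$ is the operator norm. We use the two-constants theorem [11, Section 4.3]: if an analytic function is bounded by $M$ on a domain and by $\eta M$, $\eta\le1$, on a part of the boundary with harmonic measure $\omega$ at $z$, then it is bounded by $\eta^\omega M$ at $z$. We also use Gaussian concentration for Lipschitz functions and Chevet's inequality $\mathbb E\|SAS\|\lesssim\|S\|\|S\|_F$, valid for a fixed matrix $S$ and a standard Gaussian matrix $A$, see [14].

## 2 Transferring the Restricted Isometry Property

This section is devoted to the following result.

**Theorem 1.** Let $1\le r\le2s$. Under $\mathrm{MRRIP}(s,\delta)$, every $X\in\mathbb R^{n\times n}$ of effective rank at most $r$ with $\|X\|_F=1$ satisfies
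$$\big|\|\mathcal AX\|_1-1\big|\lesssim\delta+\frac rs\left(\frac1L+\frac1{s^2}\right).$$

The idea is to approximate the function $A\mapsto e^{i\langle A,X\rangle}$ by a superposition of functions $A\mapsto e^{i\langle A,Z\rangle}$ with $\operatorname{rank}(Z)\le s$. This gives access to $\|\mathcal AX\|_1$ after some noise is added to $X$. The noise is then removed by analytic continuation in its variance.

### 2.1 Adding and removing noise

Write $f(Z):=\|\mathcal AZ\|_1$. Since $f(X)\le2\|X\|_*\le2\sqrt r$, the theorem is trivial for bounded $s$. It is also trivial for $n\le s$. We therefore assume that $n>s$ and that $k:=\lfloor s/200\rfloor$ exceeds a large absolute constant. After orthogonal changes of bases, $X$ is diagonal with nonnegative nonincreasing entries.

Let $\Sigma$ be obtained from $X$ by replacing its first $k$ diagonal entries by $\sqrt r/k$. Its diagonal is still nonincreasing. Put $H:=X-\Sigma$, $t:=\operatorname{tr}\Sigma\in[\sqrt r,2\sqrt r]$, and $\tau:=t/\sqrt k$. Then
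$$\operatorname{rank}(H)\le k,\quad\|H\|_F\lesssim1,\quad\|\Sigma\|\le t/k\le1,\quad\|\Sigma\|_F\le\tau,\quad1/k\le\tau^2\asymp r/s\lesssim1.$$

Let $\mu$ be the sum of the unit masses at $A_1,\dots,A_m$, and let $\mu_0$ be $\sqrt{\pi/2}$ times the standard Gaussian measure on $\mathbb R^{n\times n}$. Define a measure $\nu$ by
$$\int K\,d\nu=\frac1\pi\iint_{\mathbb R}K(\xi A)\,\frac{d\xi}{\xi^2}\,d\mu(A),$$
and define $\nu_0$ from $\mu_0$ in the same way. We write $\bar\mu=\mu+\mu_0$ and $\bar\nu=\nu+\nu_0$. If $b$ is a seminorm, $h\ge0$, and $\Theta\ge0$ satisfies $\Theta(\xi A)=|\xi|^p\Theta(A)$, a change of variables gives
$$\int_{b>0}\Theta\,h(b)\,d\nu=\frac2\pi\int_0^\infty y^{p-2}h(y)\,dy\int_{b>0}\Theta\,b^{1-p}\,d\mu,\tag{3}$$
and likewise for $\nu_0$.

Set $e_Z(A):=e^{i\langle A,Z\rangle}$, let $K^{\rm ev}$ denote the even part of a function $K$, and introduce the linear functional
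$$D[K]:=\int\big(K(0)-K^{\rm ev}\big)\,d(\nu-\nu_0).$$
From $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos\xi x)\xi^{-2}d\xi$, we obtain $D[e_Z]=f(Z)-\|Z\|_F$.

We say that $K$ has *order* $a$ and *weight* $w$ if $K=\int e_Z\,d\rho(Z)$ for a complex measure $\rho$ carried by matrices of rank at most $a$ and satisfying $\int(1+\|Z\|_F)\,d|\rho|\le w$. When functions are multiplied, orders add and weights multiply. By (1) and Fubini's theorem,
$$|D[K]|\le\delta w\qquad\text{if $K$ has order at most $s$ and weight $w$}.\tag{4}$$

Let $\Gamma,\Gamma',\Gamma''$ be independent standard Gaussian $n\times2k$ matrices. With $Z_{\rm sym}:=(Z+Z^\top)/2$, define
$$B=B(A):=\frac{\Sigma^{1/2}A_{\rm sym}\Sigma^{1/2}}k,\qquad\beta:=\frac{\|B\Gamma\|_F}{\sqrt2},\qquad W:=\frac{\Sigma^{1/2}(\Gamma'\Gamma^\top)_{\rm sym}\Sigma^{1/2}}k.$$
The noise $W$ has a symmetric distribution, has rank at most $4k$, and satisfies $\mathbb E\|W\|_F^2\le2\tau^2$. Given $\Gamma$, the variable $\langle A,W\rangle$ is centered Gaussian with variance $2\beta^2$. Hence, for $u\ge0$,
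$$N_u:=\det(\mathrm{Id}+uB^2)^{-k}=\mathbb E\,e^{-u\beta^2}=\mathbb E\,e_{\sqrt uW}.$$
For a fixed $A$ with $B\ne0$, the ratio $\beta^2/(k\|B\|_F^2)$ is a convex combination of variables distributed as $\chi^2_{2k}/(2k)$. In particular $\mathbb E\beta\asymp\sqrt k\|B\|_F$, so that
$$\sqrt k\int\|B\|_F\,d\bar\mu\asymp\mathbb E\int\beta\,d\bar\mu\asymp\mathbb Ef(W)+\mathbb E\|W\|_F\lesssim\tau.\tag{5}$$

For an index set $J$, let $\Sigma_J$ and $B_J$ be obtained by setting to zero the rows and columns outside $J$. Thus $\langle A,\Sigma_J\rangle=k\operatorname{tr}B_J$. The Wishart matrix $Y_J:=\Sigma_J^{1/2}\Gamma''\Gamma''^\top\Sigma_J^{1/2}/(2k)$ has rank at most $2k$ and satisfies
$$\mathbb EY_J=\Sigma_J,\qquad\mathbb E\|Y_J-\Sigma_J\|_F^2\le\tau^2,\qquad\mathbb E\,e_{wY_J}=\det(\mathrm{Id}-iwB_J)^{-k}\quad(w\in\mathbb R).\tag{6}$$

Finally, consider
$$\varphi(u):=\mathbb Ef(X+\sqrt uW)=\int\big(1-N_u\cos\langle A,X\rangle\big)\,d\nu$$
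and its counterpart $\varphi_0(u):=\mathbb E\|X+\sqrt uW\|_F$. By (3) and (5), the integral formula extends both functions analytically to $\operatorname{Re}u>0$. We set
$$G(u):=\frac{\varphi(u)-\varphi_0(u)}{\tau^2}=\frac{D[e_XN_u]}{\tau^2},\qquad\text{so that}\quad f(X)-1=\tau^2G(0).$$

**Lemma 2.** (a) For $u\ge0$, one has $1\le\varphi_0(u)\le1+u\tau^2$ and $|\varphi(u)-1|\lesssim\delta+(1+u)\tau^2$.

(b) Let $u_0>0$. If $|G(u)|\le M(u+u_0)$ for all $u\ge0$, then $|G(u)|\le(4M+2)|u|^2/\operatorname{Re}u$ whenever $\operatorname{Re}u\ge u_0$.

*Proof.* (a) If a random matrix has mean $X$ and mean squared distance $v$ to $X$, its expected Frobenius norm lies in $[1,1+v/2]$. This settles the claim about $\varphi_0$. Let $Y,Y'$ be independent copies of $H+Y_{\{1,\dots,n\}}$, independent of $V:=\sqrt uW$. Convexity gives $2f(Y+V)\le f(X+V)+f(2Y-X+V)$, so Jensen's inequality yields
$$2\,\mathbb Ef(Y+V)-\mathbb Ef(2Y-Y'+V)\le\varphi(u)\le\mathbb Ef(Y+V).$$
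The matrices $Y+V$ and $2Y-Y'+V$ have rank at most $9k$ and mean $X$, with $v\le(5+2u)\tau^2$. It remains to apply (1).

(b) The derivative of $u\mapsto\mathbb E|x+\sqrt{2u}\,\beta g|$, for a standard normal $g$ and a fixed $\beta>0$, is $\beta(\pi u)^{-1/2}e^{-x^2/(4u\beta^2)}$. Therefore
$$\varphi(u)-\varphi(0)=\sqrt{\frac u\pi}\;\mathbb E\int_{\beta>0}\int_0^1\frac\beta{\sqrt y}\exp\left(-\frac{\langle A,X\rangle^2}{4yu\beta^2}\right)dy\,d\mu(A),$$
first for $u>0$ and then for $\operatorname{Re}u>0$. The number $u^*:=|u|^2/\operatorname{Re}u$ satisfies $u^*\ge|u|$ and $1/u^*=\operatorname{Re}(1/u)$. It follows that $|\varphi(u)-\varphi(0)|\le\varphi(u^*)-\varphi(0)$, and the same holds for $\varphi_0$. For $\operatorname{Re}u\ge u_0$, the right-hand sides are at most $(3M+1)\tau^2u^*$ and $\tau^2u^*$, respectively. We conclude using $|G(0)|\le Mu^*$. □

Taking $u=0$ in (a) proves Theorem 1 when $\delta\ge\tau^2$. For the rest of the section we assume that $\delta<\tau^2$. This implies
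$$\delta\lesssim\tau^2e^{-L}\qquad\text{and}\qquad|G(u)|\lesssim1+u\quad(u\ge0).\tag{7}$$
The next lemma reduces the theorem to the construction of a substitute $K$ for $e_X$.

**Lemma 3.** Let $u_1\ge4$ be an absolute constant, let $1\le U\le k^2$, and let $T>0$ satisfy $T^2\gtrsim U$ and $T^2\ge\sqrt k$. Suppose that a function $K$, with $K(0)=1$ and $|K|\le1$, obeys
$$|D[KN_u]|\lesssim\tau^2e^{-cU}\qquad\text{for all }u\in[u_1,2u_1],\tag{8}$$
$$\mathbb E\int_{\beta\le T}|K-e_X|\,d\bar\nu\lesssim k^{-3}.\tag{9}$$
Then $|G(0)|\lesssim1/U$.

*Proof.* We have
$$G(u)-\tau^{-2}D[KN_u]=\tau^{-2}\,\mathbb E\int(K-e_X)^{\rm ev}e^{-u\beta^2}\,d(\nu-\nu_0).$$
Let $R(u)$ be the contribution of $\{\beta\le T\}$ to the right-hand side. It is analytic for $\operatorname{Re}u>0$, where (9) gives $|R|\lesssim k^{-2}\le1/U$. By (3) and (5), the contribution of $\{\beta>T\}$ is $O(\sqrt k\,e^{-4T^2})=O(e^{-3T^2})$ for $u\ge4$. Thus
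$$|G(u)-R(u)|\lesssim e^{-cU}\qquad\text{for }u\in[u_1,2u_1].$$

Put $u_0:=\Lambda/U$, with $\Lambda\ge1$ to be chosen, and $M:=\sup_{u\ge0}|G(u)|/(u+u_0)$. This supremum is finite by (7). Given $w$ with $u_0\le w\le1$, consider
$$F(u):=w\,\frac{G(u)-R(u)}{u^2},\qquad\operatorname{Re}u\ge w.$$
Lemma 2(b) shows that $|F|\lesssim M+1$ on this half-plane, while $|F|\lesssim e^{-cU}$ on $[u_1,2u_1]$.

In the half-plane slit along this segment, the segment has harmonic measure at least $cw$ at the point $2w$. To see this, average $\ln|(u+a-2w)/(u-a)|$ over $a\in[u_1,2u_1]$. The result is harmonic off the segment, is bounded by an absolute constant, vanishes on $\operatorname{Re}u=w$, and is at least $w/u_1$ at $u=2w$.

The two-constants theorem now gives $|F(2w)|\lesssim(M+1)e^{-c\Lambda}$. If $\Lambda$ is a large enough absolute constant, we deduce that
$$|G(u)|\le(M/24+C)\,u\qquad\text{for all }u\ge2u_0,\tag{10}$$
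the range $u\ge2$ being covered by (7).

For $0\le u\le2u_0$, we use that $x\mapsto\varphi(x^2)$ is even and convex to write
$$2\varphi(2u_0)-\varphi(8u_0)\le\varphi(0)\le\varphi(u)\le\varphi(2u_0).$$
Together with (10) and the bounds on $\varphi_0$, this gives $|G(u)|\le(M/2+C)u_0$. Consequently $M\le M/2+C$, and $|G(0)|\le Mu_0\lesssim1/U$. □

### 2.2 Rational substitutes for the exponential

Formula (6) suggests that, for a polynomial $q$ of low degree, the function $\det q(iB)^{-1}$ only involves matrices of low rank. We therefore approximate $e^{ix}$ by the reciprocal of a polynomial.

**Lemma 4.** For every positive multiple $d$ of $4$, there is a real polynomial $q_d(z)=\prod_j(1-w_jz)$ of degree at most $3d$ such that $|w_j|\lesssim1$, $\operatorname{Re}w_j\ne0$, $\prod_j(|w_j|/|\operatorname{Re}w_j|)\le C^d$, and
$$|q_d(ix)|\ge1,\qquad\left|\frac1{q_d(ix)}-e^{ix}\right|\le2\min\left\{1,\frac{C|x|}d\right\}^d\qquad\text{for all }x\in\mathbb R.\tag{11}$$

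*Proof.* The polynomial $P(z):=\sum_{j<d}(-z)^j/j!$ satisfies
$$|e^zP(z)-1|\le e^{2|z|}|z|^d/d!\le(21|z|/d)^d\qquad\text{for }|z|\le d.$$
In particular, it has no zero with $|z|\le d/50$. For $\theta\in[0,\pi/4]$, put $a:=e^{i\theta}/(2\cos\theta)$, so that $|a|\le1$ and $a+\bar a=1$, and let $Q(z):=P(az)P(\bar az)$.

The arguments of the reciprocal roots $w$ of $Q$ are those of $P$ shifted by $\pm\theta$. Since $\ln|\cos|$ is integrable over a period, averaging in $\theta$ provides a value for which $\prod(|\operatorname{Re}w|/|w|)\ge C_0^{-d}$, where $C_0\ge1$ is absolute. As $|1-ixw|\ge|\operatorname{Re}w|/|w|$ for real $x$, we also get $|Q(ix)|\ge C_0^{-d}$.

Now define
$$q_d(z):=Q(z)\big(1+(50C_0z/d)^d\big).$$
The claims about the $w_j$ follow from $\prod_{l=0}^{d-1}|\cos((2l+1)\pi/d)|=2^{2-d}$. To verify (11), put $y:=50C_0|x|/d$. If $|x|\ge d/50$, then $y\ge C_0$, so $|q_d(ix)|\ge1$. If $|x|\le d/50$, then
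$$|e^{ix}Q(ix)-1|\le\min\{1,y^d\}/10,$$
which again gives $|q_d(ix)|\ge1$. It also gives $|e^{ix}q_d(ix)-1|\le2y^d$ when $y\le1$. When $y\ge1$, the second inequality of (11) follows from the first. □

Lemma 4 provides two substitutes for $e_{\Sigma_J}=e^{ik\operatorname{tr}B_J}$, namely
$$K_J:=\det q_{24}(iB_J)^{-k}\qquad\text{and}\qquad K_{J,d}:=\det q_d(ikB_J)^{-1}.$$
Both have modulus at most one. Applying (11) to each eigenvalue and telescoping the products, we find, for every even $p$ with $2\le p\le d$,
$$|K_J-e_{\Sigma_J}|\lesssim k\operatorname{tr}B_J^{24},\qquad|K_{J,d}-e_{\Sigma_J}|\le2\,(Ck/d)^p\operatorname{tr}B_J^p.\tag{12}$$
The second substitute is meant for small sets $J$, where it has an explicit representation of moderate weight.

**Lemma 5.** The function $K_{J,d}$ has order $6d$ and weight $C^{|J|d}$.

*Proof.* We may assume that $b:=|J|\ge1$. For $z\in\mathbb C^J$, the matrix $Z(z):=\Sigma_J^{1/2}\operatorname{Re}(zz^*)\Sigma_J^{1/2}$ has rank at most $2$, has Frobenius norm at most $|z|^2$, and satisfies $\langle A,Z(z)\rangle=kz^*B_Jz$. If $\operatorname{Re}w>0$, diagonalizing $B_J$ shows that
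$$\det(\mathrm{Id}-iwkB_J)^{-1}=(\pi w)^{-b}\int_{\mathbb C^J}e^{-|z|^2/w}\,e_{Z(z)}\,dz.$$
With $\lambda:=|w|/|\operatorname{Re}w|$ and $|w|\lesssim1$, this function has order $2$ and weight $\lambda^b(1+b|w|\lambda)\le(C\lambda)^{2b}$. If $\operatorname{Re}w<0$, we replace $(w,Z)$ by $(-w,-Z)$. It remains to multiply over the reciprocal roots of $q_d$. □

The first substitute is handled by analytic continuation, at a cost that does not depend on $|J|$.

**Lemma 6.** There are absolute constants $u_1\ge4$ and $\kappa>0$ such that, for all $u\in[u_1,2u_1]$:

(a) $|D[e_ZK_JN_u]|\lesssim\delta^\kappa(1+\|Z\|_F)$ for every $J$ and every $Z$ of rank at most $50k$;

(b) $|D[e_HK_JN_u]|\lesssim\tau^2(\delta/\tau^2)^\kappa$ for $J=\{1,\dots,n\}$.

*Proof.* The reciprocal roots $w_j$ of $q_{24}$ sum to $1$, by (11). Define
$$w_j(\zeta):=\operatorname{Re}w_j+\zeta\operatorname{Im}w_j,\qquad q^\zeta(z):=\prod_j(1-w_j(\zeta)z),\qquad\alpha:=\frac12\sum_jw_j(\zeta)^2.$$
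Then $\sum_jw_j(\zeta)=1$ for all $\zeta$, and $q^\zeta=q_{24}$ for $\zeta=i$. We let $\zeta$ range over a fixed rectangle $[-c,c]+i[0,2]$, narrow enough for all $|\operatorname{Re}w_j(\zeta)|$ to stay bounded below. Uniformly on this rectangle, $1/q^\zeta(ix)$ is bounded for $x\in\mathbb R$ and equals $e^{ix}(1-\alpha x^2+O(|x|^3))$ near $x=0$. In particular, $|1/q^\zeta(ix)|\le(1+Cx^2)/(1+x^2)$. If $u_1$ is large enough, we have $\operatorname{Re}(u+\alpha)\ge1$, and the functions
$$\omega(x):=\frac{e^{-ix}}{q^\zeta(ix)(1+ux^2)},\qquad\tilde\omega(x):=\frac1{1+(u+\alpha)x^2}$$
satisfy, for all real $x$,
$$|\omega|,|\tilde\omega|\le\frac1{1+x^2},\qquad|\omega-1|\lesssim x^2,\qquad|\omega-\tilde\omega|\lesssim\frac{|x|^3}{1+x^2}.\tag{13}$$

Consider $F(\zeta):=D[e_Z\det q^\zeta(iB_J)^{-k}N_u]$. The function in brackets equals $e_{Z+\Sigma_J}\Phi$, where
$$\Phi:=\det\omega(B_J)^k\,\frac{\det(\mathrm{Id}+uB_J^2)^k}{\det(\mathrm{Id}+uB^2)^k}.$$
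The fraction lies in $[N_u,1]$, because the singular values of $B_J$ are dominated by those of $B$. Hence $|\Phi|\le1$ and $|1-\Phi|\lesssim k\|B\|_F^2$, so that
$$|1-(e_{Z+\Sigma_J}\Phi)^{\rm ev}|\le1-\cos\langle A,Z+\Sigma_J\rangle+C\min\{1,k\|B\|_F^2\}.\tag{14}$$
By (3), (5), and $f(\Sigma_J)\le\mathbb Ef(Y_J)\lesssim\tau$, the $\bar\nu$-integral of the right-hand side is $O(1+\|Z\|_F)$. Thus $F$ is continuous on the rectangle, analytic inside it, and $O(1+\|Z\|_F)$.

When $\zeta$ is real, (6) shows that the function in brackets is $\mathbb E\,e_Y$, with
$$Y:=Z+\sqrt uW+\sum_jw_j(\zeta)Y_J^{(j)}$$
and independent copies $Y_J^{(j)}$ of $Y_J$. The rank of $Y$ is at most $(50+4+144)k\le s$, so (4) gives $|F(\zeta)|\lesssim\delta(1+\|Z\|_F)$. The two-constants theorem at $\zeta=i$ proves (a), with $\kappa$ the harmonic measure of the bottom side.

For (b), it suffices to improve the bound on the whole rectangle to $|F|\lesssim\tau^2$. We now have $Z+\Sigma_J=X$ and $\Phi=\det\omega(B)^k$, while $N_{u+\alpha}=\det\tilde\omega(B)^k$. Telescoping with (13) gives
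$$|\Phi-N_{u+\alpha}|\lesssim k\|B\|_F^3\,(1+\|B\|_F^2)^{-k}.$$
By (3) and (5), it follows that $|F(\zeta)-\tau^2G(u+\alpha)|\lesssim\tau/\sqrt k\le\tau^2$. Finally, (7) and Lemma 2(b) with $u_0=1$ give $|G(u+\alpha)|\lesssim1$. □

### 2.3 Spectra of the measurement matrices

To exploit (12), we must know that the eigenvalues of $B_J$ are small for most measurements. The next lemma shows that, for small $\delta$, their moments are nearly those of the Gaussian case.

**Lemma 7.** Let $T>0$ and let $p$ be even with $4\le p\le\sqrt k$. For every index set $J$,
$$\mathbb E\int_{\beta\le T}\operatorname{tr}B_J^p\,d\bar\nu\le C^pT^{p-1}\min\left\{k^{-p/2},\ \rho_J^{\,p-2}+p^{Cp}\delta^{1/p}\right\},$$
where $\rho_J:=\big(\sqrt{\|\Sigma_J\|\operatorname{tr}\Sigma_J}+\sqrt p\,\|\Sigma_J\|\big)/(t\sqrt k)$.

*Proof.* Matrices with $B=0$ contribute nothing, and $\beta>0$ almost surely for the others. Put $S:=\mathbb E\int\beta^{1-p}\operatorname{tr}B_J^p\,d\mu$, and define $S_0$ from $\mu_0$ in the same way. By (3), the quantity to be bounded is at most $T^{p-1}(S+S_0)$.

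Jensen's inequality and the description of $\beta^2$ preceding (5) give $\mathbb E\beta^{1-p}\le C^p(\sqrt k\|B\|_F)^{1-p}$. Therefore
$$S\le C^pk^{(1-p)/2}\int\|B_J\|^{p-2}\|B\|_F^{3-p}\,d\mu,\tag{15}$$
and likewise for $S_0$. With (5), this yields $S+S_0\le C^pk^{-p/2}$.

When $A$ is standard Gaussian, Chevet's inequality and concentration show that the $L_{2p}$-norm of $\|B_J\|$ is $O(\rho_Jt/\sqrt k)$. The leading $k\times k$ block of $B$ has squared Frobenius norm distributed as $rk^{-4}\chi^2_{k(k+1)/2}$, so the $L_{2p}$-norm of $1/\|B\|_F$ is $O(k/t)$. The Cauchy–Schwarz inequality in (15) then gives $S_0\le C^p\rho_J^{\,p-2}$.

It remains to compare $S$ with $S_0$. By (3) with $h(y)=e^{-y^2}$,
$$|S-S_0|\lesssim|D[N_1\operatorname{tr}B_J^p]|.$$
Take independent standard Gaussian vectors $g_1,\dots,g_p$, set $g_{p+1}:=g_1$, and put $x_j:=g_j^\top B_Jg_{j+1}$. Then $\operatorname{tr}B_J^p=\mathbb E\prod_jx_j$. Each $x_j$ has the form $\langle A,Z_j\rangle$ with $\operatorname{rank}(Z_j)\le2$ and $\mathbb E\|Z_j\|_F\le1$. For $\eta\in(0,1]$, the function
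$$\Psi:=\eta^{-p}\,\mathbb E\prod_j\sin(\eta x_j)$$
thus has order $2p$ and weight $(1+p)\eta^{-p}$. Hence $|D[N_1\Psi]|\lesssim p\,\delta\eta^{-p}$ by (4). Moreover, Hölder's inequality and the moment bounds for Gaussian bilinear forms give
$$|\Psi-\operatorname{tr}B_J^p|\le\eta^2\,\mathbb E\Big[\prod_j|x_j|\sum_jx_j^2\Big]\le\eta^2p^{Cp}\|B\|_F^{p+2}.$$
Since $N_1\le(1+\|B\|_F^2)^{-k}$, (3) and (5) give $\int N_1\|B\|_F^{p+2}d\bar\nu\lesssim1$. Choosing $\eta=\delta^{1/(p+2)}$, we arrive at $|S-S_0|\le p^{Cp}\delta^{1/p}$. □

The pieces can now be assembled.

*Proof of Theorem 1.* We verify the hypotheses of Lemma 3 with $U:=\min\{L,k^2\}$. This will give $|f(X)-1|\lesssim\tau^2/U$, as required.

Suppose first that $L\le k^{3/2}$. Take $J=\{1,\dots,n\}$, $K:=e_HK_J$, and $T^2:=\max\{L,\sqrt k\}$. Lemma 6(b) and (7) give (8). For $p=24$ we have $\rho_J\lesssim1/k$. By (12) and Lemma 7, the left-hand side of (9) is therefore at most
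$$CkT^{24}\min\{k^{-12},\,k^{-22}+\delta^{1/24}\}.$$
If $T^2=\sqrt k$, this is $O(k^{-5})$. Otherwise $\delta\lesssim e^{-\sqrt k}$ and $T^{24}\le k^{18}$, so it is $O(k^{-3})$.

Suppose next that $L>k^{3/2}$. With small absolute constants $c_1,c_2>0$ to be chosen, set
$$b:=\lfloor c_1U/k\rfloor,\qquad\ell:=\lfloor\sqrt k\rfloor,\qquad T^2:=c_2kb\asymp U.$$
Note that $\sqrt k\lesssim b\le k$. Let $J_1,\dots,J_\ell$ be the first $\ell$ consecutive blocks of $b$ indices, truncated if they run past $n$, and let $J_0$ consist of the remaining indices. Since the diagonal of $\Sigma$ is nonincreasing, the numbers $\theta_j:=\|\Sigma_{J_j}\|$ satisfy
$$b\sum_{j=1}^\ell\theta_j\le2t,\qquad\theta_0\le\frac t{\ell b}.$$
For $j\ge1$, let $d_j$ be the least multiple of $4$ that is at least $kb\theta_j/t+\sqrt k$. Then $\sum_jd_j\le4k$. We take
$$K:=K_{J_0}\cdot e_H\prod_{j=1}^\ell K_{J_j,d_j}.$$

By Lemma 5, the function $e_H\prod_jK_{J_j,d_j}$ has order $25k$ and weight $O(C^{4bk})$. This weight is $O(e^{\kappa L/2})$ if $c_1$ is small enough. We integrate Lemma 6(a) against the representing measure, which (14) allows, and obtain
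$$|D[KN_u]|\lesssim\delta^\kappa e^{\kappa L/2}\lesssim e^{-\kappa L/2}\lesssim\tau^2e^{-\kappa L/4}.$$
This is (8).

To prove (9), we bound $|K-e_X|$ by the sum of the errors (12) over the blocks. For $J_0$, we take $p=24$ and note that $\rho_{J_0}\lesssim(\ell bk)^{-1/2}$. By Lemma 7, this block contributes at most
$$C\big(kT\ell^{-11}+kT^{23}\delta^{1/24}\big)\lesssim k^{-7/2}.$$
For $j\ge1$, we take $p:=2\lceil5\log_2k\rceil+2$, which is at most $\min\{b,\sqrt k\}$. Then $\rho_{J_j}\le2\theta_j\sqrt b/(t\sqrt k)$, so that $(k/d_j)\,T\rho_{J_j}\le2\sqrt{c_2}$. This block contributes at most
$$C\,(k/d_j)^2\,T\,(C\sqrt{c_2})^{p-2}+k^{Cp}\delta^{1/p}.$$
We choose $c_2$ so that $C\sqrt{c_2}\le1/2$. Since $(k/d_j)^2T\le k^2$ and $\delta\lesssim e^{-k^{3/2}}$, the contribution is then $O(k^{-8})$. Summing over the blocks gives (9) and finishes the proof. □

## 3 Optimality of the Transfer

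In this section, we show that each of the three terms in Theorem 1 is needed.

**Theorem 8.** For $2\le r\le2s\le n$ and $\delta\in(0,1)$, there exist a map $\mathcal A$ satisfying $\mathrm{MRRIP}(s,\delta)$ and a matrix $X$ of rank $2s$, effective rank at most $r$, and unit Frobenius norm such that
$$\big|\|\mathcal AX\|_1-1\big|\gtrsim\delta+\frac rs\left(\frac1L+\frac1{s^2}\right).$$

Since matrices of rank $2s$ have effective rank at most $2s$, Theorems 1 and 8 with $r=2s$ give the sharp doubling estimate announced in the introduction.

*Proof.* Let $X$ be the normalization of the diagonal matrix with one entry equal to $1$, followed by $2s-1$ entries equal to $\sqrt r/(7s)$. Its effective rank is at most $r$, because $1+2\sqrt r/7\le\sqrt r$. Its $2s$ nonzero singular values are at least $\sqrt r/(8s)$.

Let $\mu$ be a finite positive measure with finite first moment. By the law of large numbers, $Z\mapsto\int|\langle A,Z\rangle|\,d\mu$ is a uniform limit, on the unit sphere, of functions $Z\mapsto\|\mathcal AZ\|_1$. It is therefore enough to produce, for each of the three terms, a measure for which (1) holds with $\delta/2$ and whose deviation at $X$ is at least a constant times that term.

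For the term $\delta$, we take $(1+\delta/2)\mu_0$. For the other two, we take $(1+h)\mu_0$ with $h$ real and $|h|\le1$. The deviation at $Z$ is then
$$\Delta(Z):=\sqrt{\pi/2}\;\mathbb E\big[|\langle A,Z\rangle|\,h(A)\big],$$
where $A$ is a standard Gaussian matrix.

*The term $r/(sL)$.* Let $h(A):=\cos(\Omega\langle A,X\rangle)$, where $\Omega^2:=C_1Ls/r$ and $C_1\ge256$ is a large constant. For $\|Z\|_F=1$ and $\rho:=\langle X,Z\rangle$, we have
$$\Delta(Z)=e^{-\Omega^2(1-\rho^2)/2}\,v(\Omega\rho),\qquad v(x):=\int_0^\infty ye^{-y^2/2}\cos(xy)\,dy.$$
Two integrations by parts show that $x^2v(x)\to-1$ as $|x|\to\infty$. In particular, $|\Delta(X)|\ge1/(2\Omega^2)\gtrsim r/(sL)$.

If $\operatorname{rank}(Z)\le s$, then $1-\rho^2=\|X-\rho Z\|_F^2\ge r/(64s)$, so $y:=\Omega^2(1-\rho^2)\ge4L$. Hence, with constants independent of $C_1$,
$$|\Delta(Z)|\lesssim\frac{e^{-y/4}}{(1+y)(1+\Omega^2\rho^2)}\le\frac{e^{-L}}{\Omega^2}\le\frac\delta{C_1}.$$
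Thus $|\Delta(Z)|\le\delta/2$ when $C_1$ is large enough.

*The term $r/s^3$.* Our function $h$ will depend only on the leading $2s\times2s$ block of $A$, and $\mathbb E[h\,e_Z]$ will vanish whenever this block of $Z$ is singular. This forces $\Delta(Z)=0$ for $\operatorname{rank}(Z)\le s$. The other entries of $A$ only contribute a Gaussian factor to $\mathbb E[h\,e_Z]$, so we may assume that $n=2s$.

Let $R$ be a large constant and let $\Lambda\ge20R$ be a larger one. Define
$$\Omega:=8\Lambda s\sqrt{n/r},\qquad V:=\Omega X,\qquad Q(Y):=\det\big(\mathrm{Id}-(V^{-1}Y)^n\big).$$
We have $\Omega\ge4\Lambda n$ and $\|V^{-1}\|\le1/(\Lambda\sqrt n)$. If $Z$ is singular, then $-1$ is an eigenvalue of $V^{-1}(Z-V)$, so $Q(Z-V)=0$ because $n$ is even. With independent standard Gaussian matrices $A',A''$, set
$$h_0(A):=e^{-i\langle A,V\rangle}\,\mathbb E_{A',A''}\Big[\mathbf 1_{\{\|A+A'\|\le R\sqrt n\}}\,Q\big(\sqrt2A''-i(A-A')\big)\Big].$$

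We first show that $h_0$ is bounded. Let $d',d''$ be the Frobenius distances from $A',A''$ to the operator-norm ball of radius $R\sqrt n$. On the event appearing in $h_0$, the matrix
$$M:=V^{-1}\big(\sqrt2A''+2iA'-i(A+A')\big)$$
lies within Frobenius distance $2(d'+d'')/(\Lambda\sqrt n)$ of a matrix of operator norm at most $1/4$. The vector of singular values is $1$-Lipschitz for the Frobenius norm, so
$$\sum_j(\sigma_j(M)-1/4)_+^2\le\frac{4(d'+d'')^2}{\Lambda^2n}.$$
Weyl's majorant theorem [1, Theorem II.3.6] gives $|\det(\mathrm{Id}-M^n)|\le\prod_j(1+\sigma_j(M)^n)$. Since $\ln(1+\sigma^n)\le2^{-n}+8n(\sigma-1/4)_+^2$ for all $\sigma\ge0$, we get
$$|h_0(A)|\le\mathbb E\exp\big(1+32(d'+d'')^2/\Lambda^2\big)\le C_2.$$
The last step uses Gaussian concentration, as $d'$ and $d''$ are $1$-Lipschitz and vanish with probability at least $1/2$. We may therefore take $h:=\operatorname{Re}h_0/C_2$.

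Next, the matrices $A^\pm:=(A\pm A')/2$ are independent, with entries of variance $1/2$. A Gaussian shift gives
$$\mathbb E\big[e^{i\langle A^-,Y\rangle}Q(\sqrt2A''-2iA^-)\big]=e^{-\|Y\|_F^2/4}\,\mathbb E\,Q(Y+\sqrt2A''-2iA^-)=e^{-\|Y\|_F^2/4}\,Q(Y),$$
because $\sqrt2A''-2iA^-$ is a circularly symmetric complex Gaussian matrix and $Q$ is a polynomial. With $Y:=Z-V$, it follows that
$$\mathbb E[h_0\,e_Z]=\mathbb E\big[\mathbf 1_{\{2\|A^+\|\le R\sqrt n\}}e^{i\langle A^+,Y\rangle}\big]\,e^{-\|Y\|_F^2/4}\,Q(Y).\tag{16}$$
This vanishes for every singular $Z$, and hence so does $\mathbb E[h\,e_Z]$.

Finally, we insert $Z=(\Omega+y)X$ in (16) and use the integral formula for $|x|$ to obtain
$$\Delta(X)=-\frac1{\sqrt{2\pi}\,C_2\Omega^2}\int_{\mathbb R}\chi(y)\,e^{-y^2/4}\,\psi(y/\Omega)\,dy,\qquad\psi(x):=\frac{(1-x^n)^n}{(1+x)^2}\ge0.$$
Here $\chi(y)$, the first factor in (16), is real, and $|\chi(y)-e^{-y^2/4}|\le\mathbb P(2\|A^+\|>R\sqrt n)\lesssim1/R$.

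We have $\psi(y/\Omega)\ge1/2$ for $|y|\le1$. We also have $\psi(x)\le4$ for $|x|\le1/2$, and $\psi(x)\le n^2\max\{1,|x|\}^{n^2}\le e^{5n^2x^2}$ otherwise. Thus $\psi(y/\Omega)\le4e^{y^2/8}$ for all $y$. The integral is therefore at least $c-C/R$, with $c,C$ independent of $R$. Taking $R$ large, we conclude that $|\Delta(X)|\gtrsim\Omega^{-2}\asymp r/s^3$. □

**Remark.** Theorem 1 is false for sparse vectors. In $\mathbb R^n$ with $n=2s$, take $x=(1,\dots,1)/\sqrt n$, $\Omega^2=2n\ln n$, and
$$h_0(a):=\prod_{j=1}^n\big(e^{-i\Omega a_j/\sqrt n}-1/n\big),\qquad\text{so that }|h_0|\le e.$$
Each factor has Gaussian mean zero, so $h=\operatorname{Re}h_0/e$ creates no deviation on vectors with a zero entry. On the other hand,
$$\mathbb E\big[h_0(a)e^{i\xi\langle a,x\rangle}\big]=e^{-(\xi-\Omega)^2/2}\big(1-e^{-\xi\Omega/n}\big)^n$$
is nonnegative on $\mathbb R$ and at least $c$ on $[\Omega,\Omega+1]$. The deviation at the $2s$-sparse vector $x$ is therefore at least $c/(s\ln(2s))$.

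## 4 Consequences for Binary Measurements

In this section, a matrix $X$ with $\|X\|_F=1$ and effective rank at most $r$ is observed through $y=\operatorname{sgn}(\mathcal AX+\mathbf e)$, where $\|\mathbf e\|_1\le\eta$. The semidefinite procedure of [6] returns the matrix part $X^{\rm sdp}$ of a solution to
$$\min_{Z,w}\|Z\|_*\quad\text{subject to}\quad\operatorname{sgn}(\mathcal AZ+w)=y,\quad\|\mathcal AZ+w\|_1=1,\quad\|w\|_1\le(10/7)\eta.$$
According to [6, Theorem 4], the normalized output is within $C(\sqrt\delta+\sqrt\eta)$ of $X$ under $\mathrm{MRRIP}^{\rm eff}(16r,\delta)$. The next result describes what happens under the genuine property alone.

**Theorem 9.** (a) Under $\mathrm{MRRIP}(s,\delta)$ with $s\ge8r$,
$$\left\|X-\frac{X^{\rm sdp}}{\|X^{\rm sdp}\|_F}\right\|_F\lesssim\sqrt\delta+\sqrt{\frac rs}\left(\frac1{\sqrt L}+\frac1s\right)+\sqrt\eta.$$

(b) For $4\le r\le4s\le n$ and $\delta\in(0,1)$, there exist a map $\mathcal A$ satisfying $\mathrm{MRRIP}(s,\delta)$ and two matrices $X',X''$ of unit Frobenius norm and effective rank at most $r$ such that
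$$\operatorname{sgn}(\mathcal AX')=\operatorname{sgn}(\mathcal AX'')\qquad\text{and}\qquad\|X'-X''\|_F\gtrsim\frac{\sqrt{r/s}}{\ln(e/\delta)}.$$

*Proof.* For (a), we apply Theorem 1 with $16r$ in place of $r$ and then [6, Theorem 4]. If the resulting effective constant is at least one, the bound is trivial.

For (b), let $\hat X$ be the $2s\times2s$ matrix from the proof of Theorem 8, with $r/2$ in place of $r$. Let $O_\theta$ be the planar rotation of angle $\theta$, and put $X_\theta:=\hat X\otimes O_\theta/\sqrt2$, padded with zeros. These matrices form the unit circle of a plane $E$. Each has effective rank at most $r$ and $4s$ singular values that are at least $c\sqrt r/s$.

The component in $E$ of a standard Gaussian matrix is $\varrho X_\theta$, with $\varrho$ Rayleigh distributed and $\theta$ uniform. We modify $\mu_0$ by making $\theta$ uniform on the $\ell$ multiples of $2\pi/\ell$.

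Let $Z$ have unit norm and rank at most $s$, and let $\rho X_\vartheta$ be its projection onto $E$. Then $\sigma^2:=1-\rho^2=\|X_\vartheta-\rho Z\|_F^2\gtrsim r/s$. With $g$ standard normal, the deviation at $Z$ is $\sqrt{\pi/2}$ times the difference between the discrete and continuous means of
$$F(\theta):=\mathbb E|\varrho\rho\cos(\theta-\vartheta)+\sigma g|.$$
The function $z\mapsto\mathbb E|z+\sigma g|$ extends from the real line to an entire function bounded by $(1+|z|)e^{(\operatorname{Im}z)^2/(2\sigma^2)}$. Hence $F$ is analytic and $O(1)$ in the strip $|\operatorname{Im}\theta|\le\sigma/2$, and its $j$-th Fourier coefficient is $O(e^{-\sigma|j|/2})$. The deviation is thus $O(\sum_{j\ge1}e^{-\sigma j\ell/2})$, which is at most $\delta/2$ for some $\ell\asymp\sqrt{s/r}\,\ln(e/\delta)$.

Sampling enough matrices from this measure, and rescaling, gives a map with $\mathrm{MRRIP}(s,\delta)$. Its signs on $X_\vartheta$ are those of the numbers $\cos(2\pi j/\ell-\vartheta)$, which change at no more than $2\ell$ values of $\vartheta$. They are therefore constant on an open arc of length $\pi/\ell$, in which we select $X'$ and $X''$. □

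In particular, replacing $\mathrm{MRRIP}^{\rm eff}(16r,\delta)$ by $\mathrm{MRRIP}(16r,\delta)$ in [6, Theorem 4] leaves a noiseless error of at most $C(1/\sqrt{\ln(e/\delta)}+1/r)$, while no procedure can guarantee less than $c/\ln(e/\delta)$. Unlike the bounds in (2), these two recovery bounds do not match, and we leave the exact worst-case recovery error open.
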